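\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Compositional Formulas for Queuing Delay:\\ Existence and Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A queuing system with an unknown service distribution can be designed by compositional stochastic programming whenever its delay is a function of finitely many expectations. The Pollaczek--Khinchin formula supplies such a function for the M/G/1 queue. We ask which other queues admit one, and how much accuracy is lost when none exists.

We prove that among all first-in-first-out GI/G/$c$ queues, only M/G/1 has such a formula. If nested expectations and roots of equations are also allowed, a formula exists exactly when there is one server and the interarrival time has a rational Laplace transform. Both statements hold on every interval of loads and for arbitrary outer functions. For M/G/$c$ with $c\ge2$ and bounded service times, we then find the exact order of the best approximation. The first $m$ moments determine the mean delay up to $\Theta(m^{-3})$. The best $m$ fixed expectations determine it up to $\Theta(m^{-7/2})$, and the best $m$ expectations adapted to the distribution up to $\Theta(m^{-4})$. These rates rest on a new inequality, which shows that the M/G/$c$ delay is Lipschitz in the first two moments and the truncated third moments $\E(S-x)_+^3$ of the service time.
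\end{abstract}

\section{Introduction}
Network capacity is usually provisioned before the traffic statistics are known. The designer has a trace of packet lengths or channel gains, and must choose rates and powers that meet a delay target in steady state. Thomdapu and Rajawat \cite{tr} observed that many such tasks are compositional stochastic programs, whose objective and constraints have the form $f(\E\g(\mathbf{x},\zeta))$. An algorithm for such a program tracks finitely many expectations and never models the underlying distribution.

This approach requires a formula of the same form for the delay. For M/G/1 queues, \cite{tr} uses the Pollaczek--Khinchin (P-K) formula. For G/G/1 queues it uses a Gaussian approximation instead, and multi-server queues are not treated. These restrictions reflect the state of queuing theory, where no analogue of the P-K formula has been found even for two servers. The absence of a known formula does not show that none exists, since both the inner function $\g$ and the outer function $f$ could be very complicated.

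The first result of this work settles the existence question for all GI/G/$c$ queues. The mean delay is a function of finitely many expectations of the service time only for M/G/1. We also consider a much larger class of formulas, in which expectations may be nested or may depend on roots of equations. The queues that admit such a formula are exactly the single-server queues with a rational interarrival transform. Thus, for general service times, the classical list of solvable cases is complete.

The second result shows that the M/G/$c$ queue nevertheless comes close to having a formula. If two bounded service times $S$ and $S'$ have the same mean and variance, then their mean delays differ by at most a constant times
\[
\sup_x\big|\E(S-x)_+^3-\E(S'-x)_+^3\big|.
\]
Individual waiting times are only piecewise linear in the service times. The additional smoothness comes from the Poisson arrivals, together with a cancellation between nearly simultaneous events. We deduce that accuracy $\epsilon$ requires $\Theta(\epsilon^{-2/7})$ fixed expectations, and we construct inner functions that attain this order. Ordinary moments are suboptimal, since $\Theta(\epsilon^{-1/3})$ of them are needed.

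After a review of related work, Sec.~\ref{sec-prob} defines the two kinds of formula and gives examples. Sec.~\ref{sec-main} constructs the inner functions and proves the main theorems, and Sec.~\ref{sec-conc} concludes. The supporting lemmas are proved in the appendices.

\subsection{Related Work}
Compositional stochastic programs were analyzed in \cite{wfl}. Compositional constraints were treated in \cite{tr}, and faster algorithms followed in \cite{thr,yang}. These works take the inner and outer functions as given. The present work concerns their existence and the necessary dimension of the inner function.

The solution of single-server queues with rational transforms is classical \cite{smith,cohen}. Insensitivity theory identifies systems that depend on the service law only through its mean; see \cite{zachary} and its references. The closest negative result is due to Gupta, Harchol-Balter, Dai, and Zwart \cite{ghdz}, who showed that two moments can leave a large gap in the M/G/$c$ mean delay. Gupta and Osogami \cite{go} proposed to study the range of this delay given $m$ moments. Theorem~\ref{thm-rate} gives the exact order of its worst-case width for bounded service times. Experiments with neural networks suggest that a few moments predict queuing performance well \cite{sherzer1,sherzer2}. To our knowledge, no earlier result excludes formulas with arbitrary inner functions, or gives a sharp approximation rate in $m$.

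Continuity of queues in their input distributions is well studied \cite{whitt,kr}. A Lipschitz bound in the Wasserstein distance, however, gives only an error of $\cO(1/m)$ from $m$ moments. Higher-order metrics were recently used for heavy-traffic approximations of M/G/1 in \cite{cmm}.

Several of our tools are known. Light-traffic expansions go back to \cite{bs,rs}, and analyticity of steady states under coupling conditions is studied in \cite{bh}. The single-server argument uses Spitzer's identity and a form of Kronecker's theorem on Hankel kernels of finite rank. The first derivative in Appendix~\ref{app-main} is that of infinitesimal perturbation analysis \cite{fh}. The exponent $7/2$ is the one occurring in the widths of the Sobolev class $W_1^4$ in $L_\infty$ \cite{kashin,pinkus}. We borrow the multiscale discretization and the finite-dimensional lower bound arguments of that theory, as well as the quadratic phase vectors of \cite{alltop}.

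\section{Problem Formulation and Examples}\label{sec-prob}
\subsection{Problem Formulation}
Consider a first-in-first-out queue with $c$ identical servers. Interarrival times are i.i.d.\ with a fixed law $A$ on $(0,\infty)$ of finite mean $1/\lambda$. Let $T_n$ be the sum of $n$ of them, and let $\hat A(z)=\E e^{-zT_1}$. Service times, also called job sizes, are i.i.d.\ with law $G$ and are independent of the arrivals. A job of size zero waits for a server and then leaves at once.

Let $\mathcal S$ be the set of laws $G$ with bounded support in $[0,\infty)$ and load $\rho(G):=\lambda\E_GS/c<1$. Let $w_n(G)$ be the mean wait of a job with $n$ predecessors in an initially empty system. The steady-state mean delay is $W(G)=\lim_nw_n(G)$. We write $\bar G(x)=\Pb_G(S>x)$ and
\[
H_G(x)=\E_G(S-x)_+,\qquad \Phi(G)=\int_0^\infty H_G(x)^c\,dx,\qquad G^{[t]}=(1-t)\delta_0+tG .
\]

An \emph{inner function of size $m$} is a locally bounded Borel map $\g:[0,\infty)\to\R^m$. Given a class $\cM\subset\mathcal S$, its ambiguity at $G\in\cM$ is
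\[
e(\g,G)=\sup\big\{|W(G')-W(G)|:\ G'\in\cM,\ \E_{G'}\g(S)=\E_G\g(S)\big\}.
\]
The delay has an \emph{explicit formula} on $\cM$ if a single $\g$ has $e(\g,G)=0$ for all $G\in\cM$. Equivalently, $W(G)=f(\E_G\g(S))$ for some function $f$, with no regularity required of $f$.

The delay has an \emph{implicit formula} on $\cM$ if there is an $m$ such that each $G\in\cM$ has its own $\g$ of size $m$ with $e(\g,G)=0$. This covers every representation
\begin{equation}\label{implicit}
W(G)=f\big(\theta,\E_G\g(\theta,S)\big),\qquad\text{where $\theta$ is any solution of }\ \mathbf q\big(\theta,\E_G\g(\theta,S)\big)=0 .
\end{equation}
Indeed, if $\theta$ is a solution for $G$, it is also one for every law with the same expectation of $\g(\theta,\cdot)$. Nested compositions of any fixed depth have the form \eqref{implicit}, with $\theta$ holding the inner expectations.

When no formula exists, we measure the best approximation by
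\[
e_m^{\rm mom}=\sup_Ge\big((s,\dots,s^m),G\big),\qquad
e_m^{\rm exp}=\inf_\g\sup_Ge(\g,G),\qquad
e_m^{\rm imp}=\sup_G\inf_\g e(\g,G),
\]
where $\g$ has size $m$. For a given $\g$, the best outer function has worst-case error $\frac12\sup_Ge(\g,G)$.

\subsection{Delay formulas in queuing design}
\subsubsection{Example 1: Poisson arrivals and one server}
The P-K formula $W=\lambda\E S^2/(2(1-\lambda\E S))$ is an explicit formula of size two on $\mathcal S$.

\subsubsection{Example 2: Rational arrivals and one server}
Let $\hat A=P/Q$ with coprime polynomials $P,Q$ and $\deg Q=r$. We use the following classical result \cite[Ch.~II.5]{cohen}. For each stable $G$, the function
\[
K_G(z)=Q(-z)-P(-z)\E_Ge^{-zS}
\]
has exactly $r$ zeros in $\operatorname{Re}z\ge0$, counted with multiplicity. One is a simple zero at the origin, and the others, $z_1,\dots,z_{r-1}$, have positive real part. The Laplace transform of the waiting time is a constant multiple of $z\prod_i(z-z_i)/K_G(z)$.

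Hence $W$ is determined by these zeros and the first two moments. Let $\g$ consist of $s$, $s^2$, and the real and imaginary parts of $s^je^{-z_is}$, with $j$ below the multiplicity of $z_i$. Any stable law with the same expectation of $\g$ has the same zeros. By conjugate symmetry, this is an implicit formula of size $r+1$ on $\mathcal S$.

\subsubsection{Example 3: A pool of servers}
Suppose that $c\ge2$ channels share one buffer with Poisson arrivals, and that a design $\mathbf x$ produces service times $s(\mathbf x,\zeta)$ with law $G_{\mathbf x}$. The analogue of the design problems in \cite{tr} is
\begin{equation}\label{design}
\min_{\mathbf x\in\mathcal X}F(\mathbf x)\qquad\text{s.t.}\quad W(G_{\mathbf x})\le D^{\max}.
\end{equation}
We will see that this delay has no exact compositional form, and determine how well it can be approximated by one.

\section{Exact and Approximate Compositional Formulas}\label{sec-main}
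\subsection{Assumptions}
The two main theorems use the following two settings, respectively.

\textbf{A1.} The law $A$ and the number $c\ge1$ are arbitrary. The class $\cM$ is a nonempty open subset of $\mathcal S$ for the Wasserstein distance $\int|\bar G-\bar G'|\,dx$.

\textbf{A2.} Arrivals are Poisson and $c\ge2$. The class is $\cM=\cG$, the set of laws on $[0,1]$ with load in $[\rho_1,\rho_2]$, where $0\le\rho_1<\rho_2<\min\{1,\lambda/c\}$.

For instance, A1 holds for the laws whose load lies in a given open interval, and for arbitrarily small neighborhoods of a nominal law. In A2, the largest possible job size is the unit of time, and $\rho_2<\lambda/c$ ensures that all the stated loads occur. Below, $C$ and $\kappa$ denote positive constants that may change from line to line. Under A2 they depend only on $c,\lambda,\rho_1,\rho_2$ unless stated otherwise.

\subsection{Proposed Inner Functions}
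Besides ordinary moments we use two constructions. Both are indexed by a large integer $n$.

\emph{Compressed local moments.} For $0\le j\le J:=\lfloor\frac13\log_2n\rfloor$, divide $(0,1]$ into $2^jn$ equal cells, open on the left. Let $u\in(0,1]$ be the relative position of $s$ within its cell. At level $0$, use the functions $u^r\mathbf 1_I(s)$ for all cells $I$ and $0\le r\le3$.

At level $j\ge1$, choose an odd prime $q_j\in[n2^{-j},2n2^{-j}]$. By the evaluation of Gauss sums, the $q_j^2$ unit vectors
\[
q_j^{-1/2}\big(e^{2\pi\mathrm i(\alpha t^2+\beta t)/q_j}\big)_{t=1}^{q_j},\qquad1\le\alpha,\beta\le q_j,
\]
have pairwise inner products of modulus at most $q_j^{-1/2}$. Since $2^jn\le q_j^2$, we may give each cell $I$ a different vector $\mathbf v_I$. Use the real and imaginary parts of $\sum_Iu^r\mathbf 1_I(s)\mathbf v_I$ for $0\le r\le3$. The total size is at most $4n+8\sum_jq_j\le20n$, and the construction does not depend on $G$.

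\emph{Adapted local moments.} Given $G$, cut $[0,1]$ at the points $i/n$, $0\le i\le n$, and at the quantiles of $G$ of orders $i/n$, $0<i<n$. There are at most $2n$ cut points. Each remaining open interval has length at most $1/n$ and $G$-mass at most $1/n$. Use the indicators of the cut points, and $s^r\mathbf 1_I(s)$ for these intervals $I$ and $0\le r\le3$. The size is at most $10n$.

\subsection{Performance Analysis}
The analysis has three ingredients: (a) analyticity of the delay in mixture weights; (b) a third-order continuity estimate for M/G/$c$; and (c) a way to transfer lower bounds from light traffic to the prescribed loads. The first is proved in Appendix~\ref{app-an}.

\begin{lemma}\label{lem-an}
Let $\nu_1,\dots,\nu_N$ have bounded support. Put $p_0=1-\sum_{i\ge1}p_i$ and $G_\p=p_0\delta_0+\sum_{i\ge1}p_i\nu_i$. The polynomials $w_n(G_\p)$ converge locally uniformly on a connected complex neighborhood of the convex set
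\[
\mathcal P=\{\p\in\R_+^N:\ p_0>0,\ \rho(G_\p)<1\}.
\]
In particular, $W(G_\p)$ is analytic there. Moreover, for each $G$ of bounded support,
\begin{equation}\label{light}
W(G^{[t]})=\frac{t^c}{c!}\int_0^\infty\E\sum_{\substack{n_1,\dots,n_c\ge1\\ \text{distinct}}}\ \prod_{j=1}^c\bar G(x+T_{n_j})\,dx+\cO(t^{c+1}).
\end{equation}
For Poisson arrivals the integral equals $\lambda^c\Phi(G)$.
\end{lemma}

For laws on $[0,1]$, define
\[
d(G,G')=\sum_{r=1}^2|\E_GS^r-\E_{G'}S^r|+\sup_{0\le x\le1}\big|\E_G(S-x)_+^3-\E_{G'}(S-x)_+^3\big|.
\]
Let $W_z$ denote the mean delay under Poisson arrivals of rate $z$. Jobs of size zero delay no other job, and Poisson arrivals see time averages, so
\begin{equation}\label{thin}
W_{t\lambda}(G)=W_\lambda(G^{[t]}).
\end{equation}
The next lemma is the main technical result. It is proved in Appendix~\ref{app-main}.

\begin{lemma}\label{lem-main}
Under A2, there are a constant $C$ and a connected open set $\Omega\subset\mathbb C$ containing $[0,\lambda]$ with the following property. For all laws $G,G'$ on $[0,1]$ with load at most $\rho_2$, the function $W_z(G)-W_z(G')$ of $z\in(0,\lambda]$ extends holomorphically to $\Omega$, with modulus at most $Cd(G,G')$.
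\end{lemma}

Call a law on $[0,1]$ \emph{central} if its load is within $(\rho_2-\rho_1)/4$ of $(\rho_1+\rho_2)/2$. The last ingredient is proved in Appendix~\ref{app-tr}.

\begin{lemma}\label{lem-tr}
Under A2, for each $K>0$ there are $\kappa>0$ and a finite set $\mathcal T\subset(0,1]$ such that the following holds. If $G$ is central, then $G^{[t]}\in\cG$ for all $t\in\mathcal T$. If $G,G'$ are central and $d(G,G')\le K|\Phi(G)-\Phi(G')|$, then
\[
\max_{t\in\mathcal T}\big|W(G^{[t]})-W(G'^{[t]})\big|\ge\kappa|\Phi(G)-\Phi(G')| .
\]
\end{lemma}

We can now classify the queues that have a formula.

\begin{theorem}\label{thm-exact}
Under A1, the following hold.
\begin{enumerate}
\item The delay has an explicit formula on $\cM$ if and only if $c=1$ and $A$ is exponential.
\item The delay has an implicit formula on $\cM$ if and only if $c=1$ and $\hat A$ is rational.
\end{enumerate}
\end{theorem}

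\begin{IEEEproof}
Examples 1 and 2 give sufficiency. For necessity, suppose that there is an implicit formula of size $m$. An explicit formula is a special case.

\emph{Step 1: A rank bound.} Fix distinct $s_1,\dots,s_N>0$, take $\nu_i=\delta_{s_i}$, and write $W(\p)=W(G_\p)$. We claim that
\begin{equation}\label{rank}
\operatorname{rank}\nabla^2W(\p)\le2m\qquad\text{for all $\p$ near $0$}.
\end{equation}
It suffices to prove this after adding further points $s_i$. Since $\cM$ is open, we may therefore assume that $G_\p\in\cM$ for all $\p$ in some open ball of $\mathcal P$.

For $\p$ in this ball, the directions that preserve the $m$ expectations attached to $G_\p$ form a subspace $V$ of codimension at most $m$. The function $W$ is constant on $\p+V$ near $\p$. Its Hessian thus vanishes on $V\times V$ and has rank at most $2m$. All minors of order $2m+1$ vanish on the ball, and by Lemma~\ref{lem-an} they vanish identically. This proves \eqref{rank}.

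\emph{Step 2: There is only one server.} Suppose $c\ge2$. By \eqref{light}, the Taylor series of $W$ at $0$ has no terms of degree below $c$. Let $P(\p)$ be its term of degree $c$. Since $\nabla^2P(\p)=\lim_{t\to0}t^{2-c}\nabla^2W(t\p)$, this Hessian has rank at most $2m$.

The same holds for the polynomial $P_K$ obtained by replacing each $s_i$ with $Ks_i$. For a law $G$ on $\{s_1,\dots,s_N\}$, the law of large numbers for renewal processes gives
\[
K^{-1}\sum_{n\ge1}\bar G(x+T_n/K)\longrightarrow\lambda H_G(x)\qquad\text{in $L^c$ as $K\to\infty$}.
\]
The left side is dominated by its value at $x=0$ and vanishes for $x\ge\max_is_i$. In the $c$-th power of the sum, terms with a repeated index have total mean $\cO(K^{c-1})$. Substituting $Kx$ for $x$ in \eqref{light} and using homogeneity, we obtain
\[
K^{-c-1}P_K(\p)\longrightarrow\frac{\lambda^c}{c!}\int_0^\infty\Big(\sum_ip_i(s_i-x)_+\Big)^cdx
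\]
on $\R_+^N$, and hence coefficientwise. The Hessian of the limit therefore has rank at most $2m$. However, when all $p_i>0$, it is a Gram matrix of the linearly independent functions $(s_i-x)_+$ for a weight that is positive on $[0,\max_is_i)$. Its rank is $N$, a contradiction for $N>2m$.

\emph{Step 3: The transform is rational.} Now $c=1$, and Spitzer's identity \cite{asmussen} states that
\[
w_n-w_{n-1}=n^{-1}\E(S_1+\dots+S_n-T_n)_+ .
\]
Write $G_\p=\delta_0+\sum_ip_i(\delta_{s_i}-\delta_0)$ and $\Delta_sh(x)=h(x+s)-h(x)$. Expanding the convolution powers and using $\frac1n\binom nk=\frac1k\binom{n-1}{k-1}$ gives
\begin{equation}\label{taylor}
\partial_{i_1}\cdots\partial_{i_k}W(0)=(k-1)!\,\Delta_{s_{i_1}}\cdots\Delta_{s_{i_k}}\Psi_k(0),\qquad
\Psi_k(x):=\sum_{n\ge k}\binom{n-1}{k-1}\E(x-T_n)_+ .
\end{equation}
The convex function $\Psi_k$ has Laplace transform $U(z)^k/z^2$, where $U=\hat A/(1-\hat A)$.

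By \eqref{rank}, every matrix $[\Delta_{s_i}\Delta_{s_j}\Psi_2(0)]$ has rank at most $2m$. A partial derivative of $\nabla^2W$ is a limit of matrices of rank at most $4m$. So for every $y>0$, every matrix $[\Delta_{s_i}\Delta_{s_j}\Delta_y\Psi_3(0)]$ has rank at most $4m$. Divide by $y$ and let $y\downarrow0$. It follows that all matrices $[h(s_i+s_j)]$ have rank at most $4m+2$, both for $h=\Psi_2$ and for the right derivative $h=\Psi_3'$.

In either case $h$ is right-continuous, so its translates on $[0,\infty)$ span a finite-dimensional space. Translation acts on this space as a matrix semigroup that is continuous at $0$, and hence equals $e^{tL}$ for some matrix $L$. Thus $h(t)=(e^{tL}h)(0)$ is an exponential polynomial and has a rational Laplace transform. Therefore $U^2$ and $U^3$ are rational. So are $U=U^3/U^2$ and $\hat A=U/(1+U)$.

\emph{Step 4: An explicit formula forces Poisson arrivals.} For an explicit formula, the subspace $V$ in Step 1 does not depend on $\p$. Hence $\nabla W\in V^\perp$ on the ball, and by analyticity near $0$. All derivatives of $\nabla W$ at $0$ then lie in $V^\perp$, which has dimension at most $m$. The points $s_i$ are arbitrary, so \eqref{taylor} shows that for each $y>0$ the functions $\Delta_y^{k-1}\Psi_k$, $k\ge1$, span a space of dimension at most $m+1$.

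Suppose that $U$ has a pole $z_0\ne0$ of order $r$. Then $\Psi_k$ contains $e^{z_0x}$ multiplied by a polynomial of degree exactly $kr-1$. If $e^{z_0y}\ne1$, the operator $\Delta_y$ preserves this degree, and the span is infinite-dimensional. Hence the only pole of $U$ is $0$. Since $zU(z)\to\lambda$ as $z\downarrow0$ and $U(z)\to0$ as $z\to+\infty$, we get $U=\lambda/z$. That is, $\hat A=\lambda/(\lambda+z)$.
\end{IEEEproof}

The second theorem gives the best possible approximations for several servers.

\begin{theorem}\label{thm-rate}
Under A2,
\begin{equation}\label{lip}
|W(G)-W(G')|\le C\,d(G,G')\qquad\text{for all }G,G'\in\cG,
\end{equation}
and
\[
e_m^{\rm mom}=\Theta(m^{-3}),\qquad e_m^{\rm exp}=\Theta(m^{-7/2}),\qquad e_m^{\rm imp}=\Theta(m^{-4}).
\]
The last two orders are attained by the compressed and the adapted local moments, respectively.
\end{theorem}

\begin{IEEEproof}
Inequality \eqref{lip} is Lemma~\ref{lem-main} at $z=\lambda$. For a signed measure $\eta$ on $[0,1]$, let $\|\eta\|$ be its total variation and put
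\[
Z_\eta(x)=\frac16\int(s-x)_+^3\,\eta(ds).
\]
We use two classical facts. By Jackson's theorem \cite{dl}, a function on $[0,1]$ whose $(r-1)$-th derivative is $1$-Lipschitz is uniformly within $C_rm^{-r}$ of a polynomial of degree at most $m$, for $m\ge r$. By Bernstein's theorem \cite{bernstein}, the uniform distance on $[-1,1]$ from $|x|^3$ to these polynomials is at least $\kappa m^{-3}$. Throughout, $m$ is large.

\emph{Step 1: Upper bounds.} Let $\eta=G-G'$ annihilate the chosen inner function. In all three cases the first two moments agree, so by \eqref{lip} it suffices to bound $\sup|Z_\eta|$. For ordinary moments, Jackson's theorem gives $Cm^{-3}$.

For the adapted local moments, $(s-x)_+^3$ is a polynomial of degree at most three on each open interval, except the one containing $x$, if any. On that interval it lies in $[0,n^{-3}]$, and both laws have mass at most $1/n$. Hence $6|Z_\eta(x)|\le n^{-4}$.

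For the compressed local moments, put $\eta_{I,r}=\int_Iu^r\,d\eta$. At level $j\ge1$ we have $\sum_I\eta_{I,r}\mathbf v_I=0$. Taking the inner product with one $\mathbf v_I$ gives $|\eta_{I,r}|\le2q_j^{-1/2}$. Let $x_j\ge x$ be the smallest such grid point of level $j$, and split
\[
(x,1]=(x,x_J]\cup(x_J,x_{J-1}]\cup\dots\cup(x_1,x_0]\cup(x_0,1].
\]
The last piece contributes nothing to $Z_\eta(x)$. Each $(x_j,x_{j-1}]$ is empty or is one cell of level $j$. On that cell, $(s-x)^3=(2^jn)^{-3}(u+v)^3$ for a constant $v\in[0,1]$. Therefore
\[
6|Z_\eta(x)|\le(2^Jn)^{-3}+16\sum_{j=1}^J(2^jn)^{-3}(2^j/n)^{1/2}\le Cn^{-7/2}.
\]

\emph{Step 2: Perturbations that fixed inner functions miss.} We construct $\eta$ that annihilates the inner function and all cubic polynomials, and a point $y\in[\frac14,\frac34]$, such that
\begin{equation}\label{spike}
\|\eta\|\le1,\qquad Z_\eta(y)\ge\kappa\delta,\qquad\sup|Z_\eta|\le C\delta,\qquad\int_0^1|Z_\eta|\,dx\le Cm^{-4}.
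\end{equation}
Here $\delta=m^{-3}$ for moments, and $\delta=m^{-7/2}$ for an arbitrary $\g$ of size $m$.

For moments take $y=\frac12$. Bernstein's theorem and the Hahn--Banach theorem give $\eta$ that annihilates polynomials of degree at most $m$ and has the first two properties. Jackson's theorem gives the third. It also gives the fourth, because $\int|Z_\eta|\,dx=\int f\,d\eta$ for a function $f$ with $f''''=\operatorname{sign}Z_\eta$.

For general $\g$, fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Divide $[\frac14,\frac34]$ into $N$ cells of width $h=1/(2N)$ and midpoints $y_i$. For $\mathbf a\in\R^N$ let
\begin{equation}\label{bumps}
\eta_{\mathbf a}(dx)=\frac{d^4}{dx^4}\sum_{i=1}^Na_i\,\chi\Big(\frac{x-y_i}h\Big)\,dx,\qquad\text{so that}\qquad Z_{\eta_{\mathbf a}}(x)=\sum_{i=1}^Na_i\,\chi\Big(\frac{x-y_i}h\Big).
\end{equation}
This measure annihilates cubics. Take $N=2m$. The vectors $\mathbf a$ with $\int\g\,d\eta_{\mathbf a}=0$ form a subspace of dimension at least $N/2$. The orthogonal projection onto it has some diagonal entry, say the $j$-th, at least $\frac12$. Its $j$-th column $\mathbf a$ satisfies $a_j\ge\frac12$, $\|\mathbf a\|_2\le1$, and $\|\mathbf a\|_1\le\sqrt N$. Hence
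\[
\|\eta_{\mathbf a}\|\le Ch^{-3}\sqrt N\le Ch^{-7/2},\qquad\int|Z_{\eta_{\mathbf a}}|\,dx\le Ch^{1/2}.
\]
So \eqref{spike} holds for $y=y_j$ and $\eta=\kappa h^{7/2}\eta_{\mathbf a}$.

\emph{Step 3: Lower bounds for fixed inner functions.} Let $\mu\in(0,1)$ be the mean size that gives load $(\rho_1+\rho_2)/2$, and let $\alpha=\min\{\mu,1-\mu\}$. With $\eta=\eta_+-\eta_-$ the Jordan decomposition, define
\[
G_0=\alpha\delta_y+(\mu-\alpha y)\delta_1+\big(1-\mu-\alpha(1-y)\big)\delta_0,\qquad G_\pm=\big(1-\tau\|\eta\|/2\big)G_0+\tau\eta_\pm .
\]
For a small constant $\tau$, the laws $G_\pm$ are central, and $G_+-G_-=\tau\eta$. We have $H_{G_+}-H_{G_-}=\tau Z_\eta''$, and $Z_\eta$ and $Z_\eta'$ vanish at $0$ and $1$.

At a point $G$ of the segment from $G_-$ to $G_+$, the derivative of $\Phi$ along the segment is $c\tau\int H_G^{c-1}Z_\eta''\,dx$. Two integrations by parts turn this into
\[
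c(c-1)\tau\left[\int_{(0,1)}Z_\eta H_G^{c-2}\,dG+(c-2)\int_0^1Z_\eta H_G^{c-3}\bar G^2\,dx\right],
\]
where the second term is absent if $c=2$. On $(0,1)$, the law $G$ has mass at least $\alpha/2$ at $y$ and mass at most $\tau$ elsewhere. Also $H_G\le1$ and $H_G(y)\ge\mu/32$. By \eqref{spike}, the bracket is at least $\kappa\delta-C\tau\delta-Cm^{-4}$.

Fixing $\tau$ small enough, we obtain $\Phi(G_+)-\Phi(G_-)\ge\kappa\delta$, while $d(G_+,G_-)\le C\delta$. Lemma~\ref{lem-tr} gives laws $G_\pm^{[t]}\in\cG$ whose delays differ by at least $\kappa\delta$. Their difference $t\tau\eta$ annihilates the inner function. This proves the lower bounds on $e_m^{\rm mom}$ and $e_m^{\rm exp}$.

\emph{Step 4: Lower bound for adapted inner functions.} Now take
\[
G_0=\alpha\,\mathrm{Unif}[0,1]+(\mu-\alpha/2)\delta_1+(1-\mu-\alpha/2)\delta_0 .
\]
In \eqref{bumps}, let $N$ be arbitrary, and let $\mathbf a\in[-1,1]^N$ have at least $N/2$ entries of modulus one. With $\tau=\alpha/\|\chi''''\|_\infty$, the measures $G_\pm=G_0\pm\tau h^4\eta_{\mathbf a}$ are probability laws of mean $\mu$. They satisfy $d(G_\pm,G_0)\le Ch^4$. The odd terms of the binomial expansion cancel, so
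\[
\Phi(G_+)+\Phi(G_-)-2\Phi(G_0)\ge c(c-1)\tau^2h^8\int H_{G_0}^{c-2}\,(Z_{\eta_{\mathbf a}}'')^2\,dx\ge\kappa h^4 .
\]
Thus $\Phi(G')-\Phi(G_0)\ge\kappa h^4$ for one $G'\in\{G_+,G_-\}$. Lemma~\ref{lem-tr} applies to this pair with a constant $K$ that does not depend on $N$ or $\mathbf a$. Let $\mathcal T$ be the corresponding finite set.

For each $t\in\mathcal T$, let $\g_t$ be any inner function of size $m$, and take $N=2|\mathcal T|m$. Choose $\mathbf a$ to be an extreme point of
\[
\Big\{\mathbf a\in[-1,1]^N:\ \int\g_t\,d\eta_{\mathbf a}=0\text{ for all }t\in\mathcal T\Big\}.
\]
There are only $N/2$ equations, so at least $N/2$ entries have modulus one. Lemma~\ref{lem-tr} now gives $\max_te(\g_t,G_0^{[t]})\ge\kappa m^{-4}$. The functions $\g_t$ were chosen separately and arbitrarily, so $e_m^{\rm imp}\ge\kappa m^{-4}$.
\end{IEEEproof}

\begin{table}[h]
\centering
\caption{Best approximations of the M/G/$c$ mean delay, $c\ge2$}\label{tab}
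\begin{tabular}{|l|l|l|}
\hline
Inner function of size $m$ & Worst-case error & Size needed for accuracy $\epsilon$\\ \hline
Ordinary moments & $\Theta(m^{-3})$ & $\Theta(\epsilon^{-1/3})$\\ \hline
Best fixed choice & $\Theta(m^{-7/2})$ & $\Theta(\epsilon^{-2/7})$\\ \hline
Best choice adapted to $G$ & $\Theta(m^{-4})$ & $\Theta(\epsilon^{-1/4})$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the rates. To apply them to \eqref{design}, suppose that $G_{\mathbf x}\in\cG$ for all $\mathbf x$. Let $\g$ be the compressed local moments and put $q(\mathbf y)=\sup\{W(G):G\in\cG,\ \E_G\g=\mathbf y\}$. Then
\[
W(G_{\mathbf x})\le q\big(\E\g(s(\mathbf x,\zeta))\big)\le W(G_{\mathbf x})+Cm^{-7/2}.
\]
The compositional constraint $q(\E\g(s(\mathbf x,\zeta)))\le D^{\max}$ therefore admits only designs that meet the true delay target. It also admits every design with slack $Cm^{-7/2}$.

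\section{Conclusion}\label{sec-conc}
Among GI/G/$c$ queues, the mean delay is a function of finitely many expectations of the service time only for M/G/1. Allowing nesting and root finding adds exactly the single-server queues with rational interarrival transforms. For M/G/$c$ with $c\ge2$, the optimal error from $m$ expectations has order $m^{-3}$, $m^{-7/2}$, or $m^{-4}$, according to how the expectations may be chosen.

The rates assume bounded service times, and their constants are not claimed to be uniform in $c$ or in heavy traffic. They measure the information carried by the inner function. Whether they can be attained by an outer function that is also smooth and cheap to evaluate, as gradient methods such as \cite{tr} require, remains open.

\appendices
\section{Proof of Lemma \ref{lem-an}}\label{app-an}
We use the standard facts that the Kiefer--Wolfowitz workload recursion is monotone and is nonexpansive in the maximum norm \cite{asmussen}. We first bound the busy period.

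\begin{lemma}\label{lem-empty}
Fix $s_{\max}$, $\rho<1$, $u\ge0$, and $\alpha>0$ with $\Pb(T_1>u+\alpha)\ge\alpha$. Uniformly over laws $G$ on $[0,s_{\max}]$ with $\rho(G)\le\rho$ and $G([0,u])\ge\alpha$, a busy period contains more than $n$ jobs with probability at most $Ce^{-\kappa n}$. The same holds if the size of one specified job is replaced by $s_{\max}$.
\end{lemma}
\begin{IEEEproof}
Let $\tau_i$ be the interarrival time after job $i$. Choose $K$ and $\epsilon>0$ so that $c\,\E\min\{\tau_1,K\}\ge\E_GS+3\epsilon$ for all the laws considered. If job $i+1$ waits, all servers are busy during $\tau_i$. Hence
\[
c\sum_{i\le n:\ i+1\text{ waits}}\min\{\tau_i,K\}\le\sum_{i\le n}S_i .
\]
By Hoeffding's inequality, outside an event of probability $Ce^{-\kappa n}$, at least $\epsilon n/(cK)$ of these jobs do not wait.

A job that does not wait finds total work at most $cs_{\max}$. Put $r=\lceil cs_{\max}/\alpha\rceil$. Suppose that this job and the next $r-1$ have size at most $u$, and that each is followed by a gap longer than $u+\alpha$. Then the system empties. This trial succeeds with conditional probability at least $\alpha^{2r}$. Start a new trial at the first job that does not wait after each trial ends. At least $\epsilon n/(cKr)-\cO(1)$ trials must fail, and the specified job affects at most one of them.
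\end{IEEEproof}

Removing the earliest of $n$ predecessors reduces a job's wait by an amount in $[0,s_{\max}]$. The reduction is zero if the system has emptied in between. Thus $w_n-w_{n-1}\le Ce^{-\kappa n}$ under the conditions of Lemma~\ref{lem-empty}.

Conditioning on the mixture components shows that $(w_n-w_{n-1})(G_\p)$ is a homogeneous polynomial of degree $n$ in $p_0,\dots,p_N$ with nonnegative coefficients. For complex $\p$, put $R=\sum_{i=0}^N|p_i|$ and $\bar p_i=|p_i|/R$. In a small neighborhood of any point of $\mathcal P$, Lemma~\ref{lem-empty} with $u=0$ applies uniformly to $G_{\bar\p}$. Hence
\[
|(w_n-w_{n-1})(G_\p)|\le R^n(w_n-w_{n-1})(G_{\bar\p})\le CR^ne^{-\kappa n}.
\]
Shrinking the neighborhood so that $R<e^{\kappa/2}$ proves the convergence.

In particular, the Taylor coefficients of $w_n(G^{[t]})$ converge to those of $W(G^{[t]})$. Call a job active if its size is drawn from the component $G$. A job with fewer than $c$ active predecessors does not wait. If it has exactly $c$, at distances $n_1,\dots,n_c$, then each of them starts service on arrival. Its wait is then
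\[
\min_j(S_j-T_{n_j})_+=\int_0^\infty\prod_j\mathbf 1\{S_j>x+T_{n_j}\}\,dx .
\]
This gives \eqref{light}. For Poisson arrivals, the factorial moment formula shows that the integrand in \eqref{light} is $(\lambda H_G(x))^c$.

\section{Proof of Lemma \ref{lem-main}}\label{app-main}
The proof uses four lemmas. The first expresses the effect of one service time through the order of arrivals and completions. The other three allow this expression to be differentiated three times.

We may assume that $G$ and $G'$ have no atoms. Otherwise replace $S$ by $(1-\epsilon)S+\epsilon S_0$, with $S_0$ independent and uniform on $[0,c\rho_2/\lambda]$. The load remains at most $\rho_2$, and $d$ converges as $\epsilon\to0$. So does each $W_z$, since $w_n$ is continuous in the sizes and Lemma~\ref{lem-empty} applies with $u=1$. Montel's theorem then carries the conclusion to the limit.

Put $\eta=G-G'$. From now on the service law is $G'+\theta\eta$ for some $\theta\in[0,1]$, and the arrival rate is $z\in(0,\lambda]$. Let $\pi_0$ be the stationary probability that the system is empty.

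\emph{Runs and lists.} A \emph{run} is a maximal sequence of jobs served by one server without idling. A job opens a run exactly when it does not wait.

We attach the service times to runs instead of jobs. A \emph{point} is an arrival time $a$ together with a \emph{list} $0=\sigma_0<\sigma_1<\cdots$ whose steps are at most one. Its \emph{epoch of index $l$} is $a+\sigma_l$. If the point finds a free server, it opens a run with completions at $a+\sigma_1,a+\sigma_2,\dots$. The run ends at the first completion at which no job is waiting. If the point has to wait, its list is never used.

A \emph{random list} has i.i.d.\ steps with the service law. Let $\Pi$ be a Poisson process on $\R$ of rate $z$ with independent random lists. Feeding an empty queue with $\Pi$ from any time on gives the M/G/$c$ queue, since each job receives a fresh size when it starts service. We will also insert points whose epochs coincide. Such epochs are given a specified order and are treated as infinitesimally separated.

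We use Mecke's formula \cite{lp}: for nonnegative or absolutely summable $f$, and an independent random list $\sigma$,
\[
\E\sum_{P\in\Pi}f(P,\Pi\setminus\{P\})=z\int\E f((a,\sigma),\Pi)\,da .
\]

\emph{The tagged run.} Fix $1\le k\le n$ and $s\in(0,1)$. Let $R_s$ be a point with an independent random list whose $k$-th step is replaced by $s$. Position it so that its epochs $e_0<e_1<\cdots$ satisfy $e_k=0$. As $s$ increases, $e_0,\dots,e_{k-1}$ move left at unit speed and the other epochs stay fixed.

Let $\omega$ be a locally finite set of points containing $R_s$. A \emph{start} is $R_s$ or an earlier point of $\omega$. We identify it with its arrival time $a$. Feed an empty queue with the points of $\omega$ from $a$ on. Let $y_a(\omega)$ be the indicator that
\begin{itemize}
\item the system is nonempty throughout $[a,e_n]$,
\item $R_s$ finds a free server, and
\item a job is waiting at each of $e_1,\dots,e_n$.
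\end{itemize}
Put $Y=\sum_ay_a$. Let $Y_M$ be the same sum restricted to starts for which at least $M$ points arrive in $[a,e_n]$. Note that $Y=Y_n$, and that these quantities depend only on the relative order of the epochs. Their dependence on $k$ and $n$ is suppressed.

\begin{lemma}\label{lem-rep}
Let $\phi(s)=\sum_{1\le k\le n}\E Y(\Pi\cup\{R_s\})$ and $\psi(s)=\int_0^s\phi(u)\,du$. Then
\begin{equation}\label{rep}
W_z(G)-W_z(G')=\int_0^1\pi_0\int\psi(s)\,\eta(ds)\,d\theta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
In the usual stationary queue, let $V_j(s)$ be the wait of job $j\ge1$ when the size of job $0$ is reset to $s$. The difference $V_j(s)-V_j(0)$ lies in $[0,1]$. It vanishes unless jobs $0$ and $j$ share a busy period when $s=1$. Summing Lemma~\ref{lem-empty} over the possible first jobs of that busy period shows that its mean is exponentially small in $j$. The same bound holds when job $0$ has finitely many predecessors. Differentiating the finite-horizon mean wait in $\theta$ and using dominated convergence, we get
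\[
W_z(G)-W_z(G')=\int_0^1\int\sum_{j\ge1}\E[V_j(s)-V_j(0)]\,\eta(ds)\,d\theta .
\]

The sum is pathwise Lipschitz in $s$. For fixed $s>0$, almost surely no two arrivals or completions coincide. A small increase in $s$ then delays precisely the jobs that follow job $0$ in its run, each by the same amount. So the derivative of the expected sum is the expected number of these followers.

Split this expectation according to the position $k$ of job $0$ in its run, which does not depend on $s$. By stationarity, shift the job index so that the run is opened by job $0$. The expected number of followers becomes
\[
\sum_{1\le k\le n}\Pb(\text{job $0$ opens a run that has more than $n$ jobs when its $k$-th size is reset to $s$}).
\]
Job $0$ sees the time-stationary state. With probability $\pi_0$ the system is empty, which corresponds to the start $R_s$. Otherwise a busy period is in progress. Busy periods begin at rate $z\pi_0$, and by Mecke's formula this case corresponds to the starts in $\Pi$. Hence the displayed probability equals $\pi_0\E Y(\Pi\cup\{R_s\})$.
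\end{IEEEproof}

Choose $b$ and $\lambda_1>\lambda$ with $c\rho_2/\lambda<b<c/\lambda_1$. For a list, put $B(\sigma)=\sup_{l\ge0}(\sigma_l-lb)$. For a finite set $\xi$ of points, let $B(\xi)$ be the sum over their lists. The steps of a random list lie in $[0,1]$ and have mean at most $c\rho_2/\lambda$. Hoeffding's lemma and the maximal inequality therefore give a constant $\gamma>0$ with
\begin{equation}\label{bad}
\Pb(B(\sigma)>x)\le e^{-2\gamma x},\qquad\E e^{\gamma B(\sigma)}\le2 .
\end{equation}
Replacing one step by $s$ increases $B$ by at most one.

\begin{lemma}\label{lem-tail}
There is a connected open set $\Omega\supset[0,\lambda]$, independent of the service law, on which $\pi_0$ extends holomorphically in $z$ with $|\pi_0|\le2$. For every fixed set $\xi\ni R_s$ of at most four points, $\E Y_M(\Pi\cup\xi)$ also extends holomorphically to $\Omega$, and there
\begin{equation}\label{tail}
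|\E Y_M(\Pi\cup\xi)|\le Ce^{\gamma B(\xi)}e^{-\kappa M}.
\end{equation}
The constants do not depend on $k$, $n$, or the positions of the points.
\end{lemma}
\begin{IEEEproof}
First take any real rate in $[0,\lambda_1]$. Feed an empty queue from time $a$ with $\Pi$ and a fixed set $\xi'$ of at most five points. Let $E$ be the event that it is nonempty throughout $[a,a+\ell]$ and receives at least $M$ points in that interval. We claim that
\begin{equation}\label{real}
\Pb(E)\le Ce^{\gamma B(\xi')}e^{-\kappa(\ell+M)} .
\end{equation}

Choose $\epsilon>0$ with $b(\lambda_1+\epsilon)+3\epsilon\le c$, and let $N$ count the points of $\Pi$ in the interval. The sizes used by runs opened by points of $\Pi$, taken in order of use, form an i.i.d.\ sequence. Extend this sequence if it is finite, and let $B'$ be the value of $B$ for its partial sums. The jobs started in the interval have total size at most $b(N+5)+B(\xi')+B'$.

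Suppose that $5b+B(\xi')\le\epsilon\ell$. Outside an event of probability $Ce^{-\kappa\ell}$, we have $N\le(\lambda_1+\epsilon)\ell$ and $B'\le\epsilon\ell$. The total size is then at most $(c-\epsilon)\ell$, so the times at which some server is free have measure at least $\epsilon\ell/c$.

Begin a trial of duration two at the first such time, and again at the first such time after each trial ends. At least $\epsilon\ell/(2c)$ trials begin in the interval. The system empties during any trial that contains no arrival. Each trial avoids $\Pi$ with conditional probability at least $e^{-2\lambda_1}$, and at most five trials are spoiled by $\xi'$. Hence
\[
\Pb(E)\le Ce^{\gamma B(\xi')}e^{-\kappa\ell}.
\]
If $5b+B(\xi')>\epsilon\ell$, this bound holds trivially once $\kappa\le\gamma\epsilon$. We also have $\Pb(E)\le\Pb(N\ge M-5)\le e^{2\lambda_1\ell+5-M}$. A geometric mean of the two bounds, with small weight on the second, proves \eqref{real}.

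The probability of an event determined by $\Pi$ on an interval of length $\ell$ has the form $e^{-z\ell}\sum_Na_Nz^N/N!$ with $0\le a_N\le\ell^N$. It is entire in $z$, and its modulus is at most $e^{(|z|-\operatorname{Re}z)\ell}$ times its value at $|z|$. Let
\[
\Omega_0=\{z:\ |z|<\lambda_1,\ |z|-\operatorname{Re}z<\kappa/2\}.
\]
On $\Omega_0$, the bound \eqref{real} persists with $\kappa/2$ in place of $\kappa$, for every such event contained in $E$.

Now split $\E Y_M$ according to the start $a$, and put $\ell=e_n-a$. There are at most four starts in $\xi$. By Mecke's formula, the starts in $\Pi$ contribute $z$ times an integral over $a$, with a fifth point inserted at $a$. Averaging over its list by \eqref{bad} and integrating over $\ell$ proves \eqref{tail} on $\Omega_0$.

Finally, by the regenerative structure,
\[
1/\pi_0=1+z\int_0^\infty\Pb(\text{a busy period lasts longer than }\ell)\,d\ell .
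\]
This function is holomorphic and uniformly bounded on $\Omega_0$, and is at least one on $[0,\lambda]$. By Cauchy's estimate, its modulus is at least $\frac12$ on a fixed smaller connected neighborhood $\Omega$ of $[0,\lambda]$.
\end{IEEEproof}

Given a time $t$ occupied by one or more epochs and an integer $l\ge0$, take a new point with an independent random list, and place its epoch of index $l$ at $t$. Write $P^+$ if this epoch is ordered after all others at $t$, and $P^-$ if it is ordered before them. For a functional $X$, define
\[
D_{t,l}X(\omega)=X(\omega\cup\{P^+\})-X(\omega\cup\{P^-\}).
\]
The following cancellation provides the extra derivative that we need.

\begin{lemma}\label{lem-cancel}
For $0\le j<k$, the difference $D_{e_j,l}Y$ does not depend on the epochs of the new point $P$ that have index greater than $l$.
\end{lemma}
\begin{IEEEproof}
Consider the adjacent pair formed by $e_j$ and the $l$-th epoch of $P$. Fix a start $a$, excluding for now the case where $j=l=0$ and $a\in\{P,R_s\}$. Then $a$ is a start in both orders, and the two trajectories agree until just before the pair. If the epoch of $P$ is not an actual arrival or completion in this trajectory, the order is irrelevant.

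Otherwise, ask whether the runs of $P$ and $R_s$ are both in progress just after the pair. We may assume that $e_j$ is an actual event, since $y_a=0$ in both orders if it is not.
\begin{itemize}
\item For two completions, this happens exactly when at least two jobs were waiting.
\item For two arrivals, it happens exactly when at least two servers were free.
\item For one arrival and one completion, it never happens. An arrival that opens a run leaves no job waiting, and a completion that continues a run leaves no server free.
\end{itemize}
So the answer is determined before the pair and does not depend on the order. If it is yes, the two orders lead to the same state, and the two values of $y_a$ cancel. If it is no, then in each order either $y_a$ is already zero or the later epochs of $P$ are never used.

It remains to treat $j=l=0$ with $a\in\{P,R_s\}$. Since $c\ge2$, starting at the first member of the pair gives the same value in both orders. The only other term is the start $R_s$ when $P$ precedes it. That term ignores $P$ entirely.
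\end{IEEEproof}

\begin{lemma}\label{lem-der}
On $(0,1)$, the distributional derivatives $\phi'$ and $\phi''$ are functions, and $\phi'''$ is a finite measure. Each of $\phi,\phi',\phi'',\phi'''$ is a series that contains, for each $M\ge1$, at most $CM^8$ terms of the forms
\begin{equation}\label{terms}
\pm z^i\,\E Y_M(\Pi\cup\xi_s)\,ds\qquad\text{or}\qquad\pm z^i\,\E\big[Y_M(\Pi\cup\xi_{s_0})\,\delta_{s_0}(ds)\big].
\end{equation}
The second form occurs only in $\phi'''$. Here $i\le3$, and $\xi_s$ consists of $R_s$ and at most three further points with independent random lists. Their positions are determined by $s$ and the lists, and $s_0$ is determined by the lists. Neither depends on $z$.
\end{lemma}
\begin{IEEEproof}
\emph{A differentiation rule.} Condition on the lists of the inserted points $\xi_s$. Suppose that some of their epochs are \emph{mobile}, meaning that they move left at unit speed as $s$ increases, while the others are fixed. Let $X$ be $Y$ or an iterated difference of $Y$. Then
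\begin{equation}\label{rule}
\frac d{ds}\E X=z\sum_t\sum_{l\ge0}\E D_{t,l}X+\sum_{s_0}\E[\text{jump of $X$ at }s_0]\,\delta_{s_0}.
\end{equation}
Here $t$ ranges over the distinct times of the mobile epochs, and $s_0$ ranges over the values at which a mobile epoch meets a fixed epoch of $\xi_s$.

To see this, let $t_*$ precede all arrivals of $\xi_s$ for all $s\in(0,1)$. A start $a<t_*$ can contribute only if $\Pi$ alone keeps the system nonempty on $[a,t_*]$. By \eqref{real}, almost surely there are finitely many such starts. Hence $X$ is a step function of $s$, and it jumps only when two epochs cross.

The service law has no atoms, so almost surely each crossing of a mobile time with an epoch of $\Pi$ occurs at a value of $s$ shared by no other crossing. Apply Mecke's formula to the sum of these jumps, and change variables from the arrival time to the crossing value of $s$. This gives the first term of \eqref{rule}. The remaining jumps give the second. Absolute convergence is verified below.

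\emph{Three applications.} First take $X=Y$. The mobile epochs are $e_0,\dots,e_{k-1}$. They are negative and the fixed epochs are nonnegative, so there are no point masses. The derivative is a sum of terms $z\E D_1Y$, where $D_1=D_{e_j,l_1}$ inserts a point $P_1$. This point moves with $e_j$, so all its epochs are mobile.

Next take $X=D_1Y$. By Lemma~\ref{lem-cancel}, the epochs of $P_1$ beyond index $l_1$ may be disregarded. All other mobile epochs are at most $e_{k-1}=-s<0$, so again there are no point masses. The second derivative is a sum of terms $z^2\E D_2D_1Y$, where $D_2$ inserts a mobile point $P_2$ through its epoch of index $l_2$.

Finally take $X=D_2D_1Y$. The pair in Lemma~\ref{lem-cancel} is still adjacent, so the later epochs of $P_1$ may still be disregarded. We obtain terms $z^3\E D_3D_2D_1Y$, where $D_3$ inserts a point through its epoch of index $l_3$. We also obtain a point mass whenever an epoch of $P_2$ crosses one of $e_k,\dots,e_n$. Each such pair of epochs crosses at most once, and almost surely different pairs cross at different values of $s$.

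\emph{Summability.} Every term above is a signed sum of at most eight values of $Y$. It is labeled by at most eight integers, namely $k$, $n$, and the indices of the epochs whose order is exchanged, together with a bounded number of choices of point. Let $M$ be the largest of these integers. We claim that $Y$ may be replaced by $Y_M$ throughout the signed sum.

If $M=n$, this holds because $Y=Y_n$. Otherwise $M\ge2$, and $M$ is one of $l_1,l_2,l_3$, or is the index, greater than $l_2$, of the epoch of $P_2$ involved in the last crossing. In each case, one of the differences changes only the order of a single epoch of index $M$ relative to adjacent epochs. If fewer than $M$ points arrive in $[a,e_n]$, no run reaches an $M$-th completion in that interval. The epoch is then not an actual event, and the contributions of the start $a$ cancel in pairs. This proves the claim, and with it \eqref{terms}.

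The replacement holds pathwise. So by \eqref{tail} and \eqref{bad}, the expected absolute value of each signed sum is at most $Ce^{-\kappa M}$. Since $\sum_MM^8e^{-\kappa M}<\infty$, all the series converge absolutely. This justifies the uses of Mecke's formula, the averaging over lists, and the termwise differentiation.
\end{IEEEproof}

We now complete the proof of Lemma~\ref{lem-main}. Taylor's formula for $\psi$ gives
\[
\int\psi\,d\eta=\sum_{r=1}^3\frac{\phi^{(r-1)}(0+)}{r!}\int s^r\,d\eta+\int_{(0,1)}Z_\eta(x)\,\phi'''(dx).
\]
The three moments of $\eta$ and $\sup|Z_\eta|$ are bounded by $d(G,G')$. Any function $h$ of bounded variation satisfies
\[
h(0+)=\int_0^1h\,dx-\int_{(0,1)}(1-x)\,dh .
\]
Applying this to $\phi,\phi',\phi''$ gives
\[
\int\psi\,d\eta=\sum_{r=0}^3\int_{(0,1)}f_r(x)\,\phi^{(r)}(dx),
\]
where the continuous functions $f_r$ depend only on $\eta$ and satisfy $|f_r|\le Cd(G,G')$.

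Substitute the series of Lemma~\ref{lem-der}. By \eqref{tail} and \eqref{bad}, each term with label $M$ is holomorphic on $\Omega$, with modulus at most $Ce^{-\kappa M}d(G,G')$. The sum is therefore holomorphic, with modulus at most $Cd(G,G')$ uniformly in $\theta$. Since $|\pi_0|\le2$ on $\Omega$, the lemma follows from \eqref{rep}.

\section{Proof of Lemma \ref{lem-tr}}\label{app-tr}
Choose $t_0\in(0,1)$ so that $G^{[t]}\in\cG$ for all central $G$ and all $t\in[t_0,1]$. We may assume $\Phi(G)\ne\Phi(G')$. By Lemma~\ref{lem-main}, the function
\[
f(z)=\frac{W_z(G)-W_z(G')}{\Phi(G)-\Phi(G')}
\]
is holomorphic on $\Omega$ with $|f|\le CK$. By \eqref{light} and \eqref{thin}, $f^{(c)}(0)=1$.

By Montel's theorem, the functions with these two properties form a compact family. None of them vanishes identically on $[t_0\lambda,\lambda]$, because $\Omega$ is connected. Hence their maximum moduli on this interval are bounded below by some $2\kappa>0$. By Cauchy's estimate, their derivatives on the interval are uniformly bounded. A sufficiently fine finite grid $\mathcal T\subset[t_0,1]$ therefore satisfies $\max_{t\in\mathcal T}|f(t\lambda)|\ge\kappa$ for the whole family. The lemma follows from \eqref{thin}.

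\end{document}
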